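\documentclass[fleqn,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Det}{\operatorname{Det}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Exact firing time statistics of leaky integrate-and-fire neurons driven by Poissonian excitation and inhibition with general amplitude distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The synaptic pulses received by a cortical neuron have finite and broadly distributed amplitudes. We study their effect on a Leaky Integrate-and-Fire neuron driven by a constant current and by Poissonian trains of instantaneous, current-based excitatory and inhibitory pulses. The exact solutions known for this model require the excitatory amplitudes to follow an exponential law or a finite combination of exponentials. We remove this requirement. For any two amplitude distributions with a finite moment of some positive order, and for sub- or supra-threshold currents, we express the firing rate, the coefficient of variation and the spike train spectrum through two Fredholm determinants with an explicit kernel. A few degenerate configurations are treated separately. When the inhibitory amplitudes are matrix-exponential, the solution reduces to a finite linear system, whatever the excitatory distribution. We also prove that the kernel has bounded finite rank if and only if at least one of the two distributions is matrix-exponential.
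\end{abstract}

\section*{Introduction}

Measured distributions of post-synaptic potentials (PSPs) are strongly skewed and often close to log-normal~\cite{song,buzsaki}. The diffusion approximation keeps only the mean and the variance of the input, so it cannot describe the role of this shape. The simplest model that can is Stein's~\cite{stein,tuckwell}: a Leaky Integrate-and-Fire (LIF) neuron whose potential jumps at Poissonian times. Its interspike interval (ISI) is a first passage time, and the obstacle to computing it is the unknown overshoot of the threshold.

Richardson and Swarbrick solved the model for exponentially distributed excitatory and inhibitory amplitudes (EPSPs and IPSPs)~\cite{rs}. Olmi, Angulo-Garcia, Imparato and Torcini allowed general IPSPs, with excitation supplied either by a constant (DC) current alone or by exponential EPSPs and a sub-threshold current~\cite{olmi}. For the LIF neuron they left two cases open: general EPSP distributions, and EPSPs combined with a supra-threshold current. Later work covers nonlinear neurons and supra-threshold currents with purely excitatory input~\cite{droste}, reversal potentials~\cite{richardson24} and renewal arrival times~\cite{bremont,wang}, in each case with exponential amplitudes or conductances.

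In probability theory the same problem is the first passage of an Ornstein--Uhlenbeck process with jumps. It has been solved when the jumps towards the threshold are absent~\cite{hadjiev}, exponential~\cite{bn}, or finite combinations of exponentials~\cite{jj}. The last result, due to Jacobsen and Jensen, is the most general explicit solution with jumps of both signs that we know of. For other excitatory laws there are integral equations~\cite{perry}, stepwise solutions without inhibition~\cite{tuckwell} and semi-analytic schemes~\cite{iyer}.

In this paper both amplitude distributions are general. They may have atoms or heavy tails, and we only require a finite moment of some positive order. Outside the degenerate configurations listed below, we obtain three results.
\begin{itemize}
\item The Laplace transform of the ISI, the firing rate, the coefficient of variation (CV) and the spectrum are given by two explicit series whose terms decay faster than exponentially (Theorem~\ref{th:main}).
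\item For matrix-exponential IPSPs and arbitrary EPSPs, the solution is a finite linear system (Theorem~\ref{th:finite}). With exponential IPSPs the rate is a ratio of two determinants of size at most three.
\item The kernel of the series has bounded finite rank exactly when one of the two distributions is matrix-exponential (Theorem~\ref{th:rank}).
\end{itemize}

The method compares the first threshold crossing with the total number of crossings made by a potential that is never reset. The idea of recovering a boundary problem from the unrestricted process goes back to Darling and Siegert~\cite{darling} and to Keilson's compensation method~\cite{keilson}. The crossings are counted by a Rice formula, as in~\cite{last}. For exponential amplitudes the comparison is a scalar identity, which appears in~\cite{bremont,wang}. Here it becomes an operator identity on the overshoots, and we show that it can always be inverted.

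\section*{Models and Methods}

\subsection*{Model and threshold-free formalism}

The membrane potential obeys
\begin{equation}
\frac{dv}{dt}=-\frac{v-\mu_0}{\tau}+\sum_k a_k\,\delta(t-t_k),
\end{equation}
and is reset to $v_{re}<v_{th}$ when it reaches $v_{th}$. The pulses form two independent Poisson trains with rates $R_e,R_i$. Their amplitudes are independent, with laws $A_e$ on $(0,\infty)$ and $A_i$ on $(-\infty,0)$. We measure time in units of $\tau$ and potentials from the threshold, and put
\[
m=\mu_0-v_{th},\quad x_0=v_{re}-v_{th},\quad \nu_e=\tau R_eA_e,\quad \nu_i=\tau R_iA_i,\quad \nu=\nu_e+\nu_i .
\]
The total masses of these measures are $\lambda_e,\lambda_i,\lambda$. The \emph{free process} started at $x$ is
\begin{equation}\label{free}
X_t=m+(x-m)e^{-t}+\sum_{t_k\le t}a_ke^{-(t-t_k)} .
\end{equation}
We denote its transition law by $P_t(x,\cdot)$ and its averages by $\langle\cdot\rangle_x$. The ISI is $\tau T$, where $T=\inf\{t:X_t\ge0\}$ and $X_0=x_0$. We seek $\Phi(q)=\langle e^{-qT}\rangle$ and the rate $r_0=1/(\tau\langle T\rangle)$. Throughout we assume:
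\begin{itemize}
\item[(A)] $\int|a|^\delta\nu(da)<\infty$ for some $\delta>0$.
\item[(B)] The free process can cross the threshold both ways: ($\lambda_e>0$ or $m>0$) and ($\lambda_i>0$ or $m<0$).
\item[(C)] $v_{re}\ne\mu_0$.
\end{itemize}
Note that (B) implies $\lambda>0$. The cases excluded by (B) and (C) need no new theory. If $\lambda_e=0$ and $m\le0$, the neuron is silent. If $\lambda_i=0$ and $m\ge0$, the free process never returns below threshold, so $\mathrm{Prob}(T\le t)=P_t(x_0,[0,\infty))$. If $v_{re}=\mu_0$, the potential rests until the first pulse. Writing $\Phi_x$ for the transform with starting point $x$, and $\Phi_x=1$ for $x\ge0$, one then has $\Phi_m=(\lambda+q)^{-1}\int\Phi_{m+a}\,\nu(da)$.

For a kernel $K$, a function $f$ and a measure $\chi$ we use the usual notation $Kf$, $\chi K$ and $\chi f=\int f\,d\chi$. The kernel $f(x)\chi(dy)$ is written $f\otimes\chi$. The constants $C,c>0$ depend on the model and may change from line to line.

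\subsubsection*{Generating Function and Green Function}

For imaginary $s$, Campbell's formula applied to Eq.~\eqref{free} gives
\begin{equation}\label{Z}
\langle e^{sX_t}\rangle_x=e^{sxe^{-t}}\frac{Z(s)}{Z(se^{-t})},\qquad
Z(s)=\exp\Big(ms+\int\nu(da)\int_0^s\frac{e^{au}-1}{u}\,du\Big).
\end{equation}
Thus $Z$ is the generating function of the stationary law $\pi$. It equals $e^{-sv_{th}}Z_0(s)$ in the notation of~\cite{olmi}. We split the Green function as
\[
G_q=\int_0^\infty e^{-qt}P_t\,dt=\frac{1\otimes\pi}{q}+G^\circ_q,\qquad G_q^\circ=\int_0^\infty e^{-qt}(P_t-1\otimes\pi)\,dt .
\]
By Eq.~\eqref{Z}, the densities $p$ of $\pi$ and $g_q^\circ(x,\cdot)$ of $G^\circ_q(x,\cdot)$ have the Fourier transforms
\begin{equation}\label{green}
\int e^{sz}p(z)\,dz=Z(s),\qquad
\int e^{sz}g^\circ_q(x,z)\,dz=Z(s)\int_0^1u^{q-1}\Big[\frac{e^{sxu}}{Z(su)}-1\Big]du .
\end{equation}
All our formulas are built from these two functions. To control them, set
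\[
\gamma=\tfrac13\min(\delta,\lambda,1),\qquad W(x)=|x-m|^\gamma+|x-m|^{-\gamma},\qquad U(y)=\int_{a>y}|y-a-m|^{\gamma-1}\nu_e(da)\quad(y>0).
\]
The following estimates are proved in the Supplementary Information.

\begin{lemma}\label{le:est}
There is $\epsilon>0$ such that the following hold for $\Re q>-\epsilon$ and $x,z\ne m$.
\begin{itemize}
\item[(a)] $\|P_t(x,\cdot)-\pi\|_{TV}\le CW(x)e^{-2\epsilon t}$.
\item[(b)] The densities $p$ and $g_q^\circ$ exist. They can be chosen continuous in $z$ from the side facing away from $m$, with $g^\circ_q$ analytic in $q$, and
\[
p(z)\le C|z-m|^{\gamma-1},\qquad |g_q^\circ(x,z)|\le CW(x)|z-m|^{\gamma-1}.
\]
\item[(c)] For $\Re q>0$, let $g_q=p/q+g_q^\circ$. Then $|z-m|\,g_q(x,z)$ is the mean of $\sum e^{-qt}$, the sum running over the times $t>0$ at which $X$ passes through $z$ by drift.
\item[(d)] $\int_0^\infty W(y)U(y)\,dy<\infty$.
\end{itemize}
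\end{lemma}

We always use the versions in (b), so that Eq.~\eqref{green} determines the densities at every $z\neq m$.

\subsection*{Analytical method based on threshold crossings}

Let $S_+=(0,\infty)$ and $S_-=(-\infty,0)$. We add the point $0$ to $S_+$ if $m>0$ and to $S_-$ if $m<0$, and we delete the point $m$ from the state space. This is harmless. From any $x\ne m$ the drift is strictly monotone and the waiting times have a density, so almost surely no pulse starts from or lands on a prescribed point.

An \emph{upcrossing} is a passage from $S_-$ to $S_+$. Let $0<\sigma_1<\sigma_2<\dots$ be the upcrossing times. For $X_0=x_0<0$ we have $T=\sigma_1$ almost surely. Define
\[
K_q(x,dy)=\Big\langle\sum_n e^{-q\sigma_n}1_{\{X_{\sigma_n}\in dy\}}\Big\rangle_x,\quad
M_q(x,dy)=\big\langle e^{-q\sigma_1}1_{\{X_{\sigma_1}\in dy\}}\big\rangle_x,\quad
\Theta_q(x)=\Big\langle\int_0^{\sigma_1}e^{-qt}dt\Big\rangle_x .
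\]
Terms with $\sigma_n=\infty$ are omitted. For $\Re q>0$ we have $M_q1=1-q\Theta_q$.

The kernel $M_q$ is unknown, but $K_q$ is explicit. Let $\ell$ be Lebesgue measure on $S_+$, with an extra unit mass at $0$ if $m>0$. A density $f$ sends into $S_+$ the flux
\begin{equation}\label{flux}
\mathcal F[f](y)=\int_{a>y}f(y-a)\,\nu_e(da)\quad(y>0),\qquad \mathcal F[f](0)=mf(0)\quad(\text{if }m>0).
\end{equation}
Put $j=\mathcal F[p]$ and $k_q^\circ(x,\cdot)=\mathcal F[g^\circ_q(x,\cdot)]$. Let $J$ and $K_q^\circ(x,\cdot)$ be the measures with these densities with respect to $\ell$. We count the crossings by pulses with the compensation formula for Poisson processes, and those by drift with Lemma~\ref{le:est}(c). The result is
\begin{equation}\label{rice}
K_q=\frac{1\otimes J}{q}+K_q^\circ\qquad(\Re q>0).
\end{equation}

Set $U(0)=1$. On the Lebesgue-null set where $U=\infty$, redefine $U$, $j$ and $k^\circ_q(x,\cdot)$ as zero. Lemma~\ref{le:est} then gives
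\begin{equation}\label{dom}
j(y)\le CU(y),\qquad |k_q^\circ(x,y)|\le CW(x)U(y),\qquad \int WU\,d\ell<\infty .
\end{equation}
Hence these kernels act boundedly on the space $\mathcal B$ of measurable functions on $S_+$ with finite norm $\sup|f|/W$. The reset enters through
\begin{equation}\label{kernel}
\tilde k_q(y,y')=k^\circ_q(y,y')-k^\circ_q(x_0,y'),\qquad \beta_q(y')=j(y')+q\,k^\circ_q(x_0,y').
\end{equation}
We write $\tilde K_q$ for the operator on $\mathcal B$ with kernel $\tilde k_q$, and identify $\beta_q$ with the measure $\beta_q\,d\ell$.

\subsubsection*{Balance Equation for the Overshoot}

\begin{lemma}\label{le:bal}
Assume (A) and (B), and let $x_0\ne m$ lie on either side of the threshold. Then $M_0W\le CW$ and $\Theta_0\le CW$. For every $q$ with $\Re q\ge0$, the measure $H_q=M_q(x_0,\cdot)$ satisfies
\begin{equation}\label{balance}
H_q(I+\tilde K_q)=\Theta_q(x_0)\,\beta_q .
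\end{equation}
Moreover $\Theta_q(x_0)\ne0$, and $I+\tilde K_q$ is injective on $\mathcal B$.
\end{lemma}

\begin{proof}
\emph{Step 1: the renewal identity.} For $\Re q>0$, the strong Markov property at $\sigma_1$ gives $K_q=M_q+M_qK_q$. Inserting Eq.~\eqref{rice} and $M_q1=1-q\Theta_q$, we find
\begin{equation}\label{star}
M_q(I+K^\circ_q)=K_q^\circ+\Theta_q\otimes J .
\end{equation}

\emph{Step 2: $J1>0$.} The function $K_11$ is bounded, because at most one drift crossing occurs between two pulses. By (B) it is positive everywhere, since each side can be reached from the other by drift or by a rapid burst of pulses. The identity $e^{-q\sigma}=e^{-\sigma}+(1-q)\int_0^\sigma e^{-qt}e^{-(\sigma-t)}dt$ and the Markov property give
\[
K_q1=K_11+(1-q)G_qK_11 .
\]
Multiplying by $q$ and letting $q\downarrow0$ yields $J1=\pi K_11>0$.

\emph{Step 3: bounds uniform in $q$.} Let $0<q\le1$, so that $M_qW\le K_qW<\infty$. Applying Eq.~\eqref{star} to the function $1$, and using Eq.~\eqref{dom} and Step 2, we get
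\[
\Theta_q\le C(W+M_qW).
\]
Let $W_n=W1_{\{W>n\}}$ and $\varepsilon_n=\int W_nU\,d\ell$, which tends to zero. Applying Eq.~\eqref{star} to $W_n$ gives
\[
M_qW_n=K_q^\circ W_n-M_qK_q^\circ W_n+\Theta_q\,JW_n\le C\varepsilon_n(W+M_qW),
\]
with $C$ independent of $q$ and $n$. Fix $n$ with $C\varepsilon_n\le1/2$. Since $M_qW\le n+M_qW_n$, it follows that $M_qW\le2n+W$. Monotone convergence as $q\downarrow0$ gives $M_0W\le CW$ and $\Theta_0\le CW$.

In particular $\sigma_1<\infty$ almost surely. By dominated convergence, Eq.~\eqref{star} and $M_q1=1-q\Theta_q$ extend to $\Re q\ge0$. Evaluating Eq.~\eqref{star} at $x_0$ and subtracting $(H_q1)K^\circ_q(x_0,\cdot)$ from both sides gives Eq.~\eqref{balance}.

\emph{Step 4: $\Theta_q(x_0)\ne0$.} For $q=0$ and for $\Re q>0$, this follows from $\sigma_1>0$. For imaginary $q\ne0$, a zero would confine $\sigma_1$ to a lattice. If $\lambda_e>0$ this is impossible, because $\sigma_1$ is a pulse time with positive probability and pulse times have continuous laws. If $\lambda_e=0$, then $m>0$, $\lambda_i>0$ and $X_{\sigma_1}=0$, so
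\[
me^{\sigma_1}=m-x_0-\sum_{t_k<\sigma_1}a_ke^{t_k}.
\]
The sum is non-empty with positive probability, and $\sum_{k\le n}a_ke^{t_k}$ has a continuous law for every $n\ge1$. So $\sigma_1$ is again not confined to a lattice.

\emph{Step 5: injectivity.} Suppose $(I+\tilde K_q)\phi=0$ with $\phi\in\mathcal B$, and put $\xi=K^\circ_q\phi(x_0)$. Then $(I+K^\circ_q)\phi=\xi$ on $S_+$. Equation~\eqref{balance} and Step 4 give $\beta_q\phi=0$, that is, $J\phi=-q\xi$. Applying Eq.~\eqref{star} to $\phi$ now yields
\[
\xi(1-q\Theta_q)=K^\circ_q\phi-q\xi\,\Theta_q .
\]
Hence $K^\circ_q\phi=\xi$, and therefore $\phi=0$.
\end{proof}

\subsubsection*{Firing Rate, Coefficient of Variation and Spectrum}

For a measurable kernel with $|k(y,y')|\le CW(y)U(y')$, define
\begin{equation}\label{det}
\Det[k]=1+\sum_{n\ge1}\frac1{n!}\int_{S_+^n}\det\big[k(y_l,y_{l'})\big]_{l,l'=1}^n\,\ell(dy_1)\cdots\ell(dy_n).
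\end{equation}
Replacing $k$ by $k(y,y')/(W(y)U(y'))$, with $0/0=0$, and $\ell$ by $WU\ell$ leaves this series unchanged. It produces a bounded kernel on a finite measure space, so the classical results of Fredholm apply~\cite{fredholm,smithies}:
\begin{itemize}
\item[(F1)] By Hadamard's inequality, the $n$-th term is at most $C^nn^{n/2}/n!$ in modulus.
\item[(F2)] $\Det[k]\neq0$ if and only if the associated operator $I+K$ is injective on $\mathcal B$. It then has a bounded inverse.
\item[(F3)] In that case, $\Det[k+1\otimes\beta]=\Det[k]\,\big(1+\beta(I+K)^{-1}1\big)$ whenever $|\beta|\le CU$.
\end{itemize}
The solution is expressed through
\begin{equation}\label{DR}
\mathcal D(q)=\Det[\tilde k_q],\qquad \mathcal R(q)=\Det[\tilde k_q+1\otimes\beta_q]-\Det[\tilde k_q].
\end{equation}
Both functions are given in terms of the model parameters by Eqs.~\eqref{Z}, \eqref{green}, \eqref{flux} and \eqref{kernel}.

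\begin{theorem}\label{th:main}
Assume (A)--(C). The series defining $\mathcal D$ and $\mathcal R$ converge locally uniformly for $\Re q>-\epsilon$, at the rate (F1), and are analytic there. For $\Re q\ge0$, neither $\mathcal D$ nor $\mathcal R+q\mathcal D$ vanishes, and
\begin{equation}\label{Phi}
\langle e^{-qT}\rangle=\frac{\mathcal R(q)}{\mathcal R(q)+q\,\mathcal D(q)} .
\end{equation}
All moments of the ISI are finite. The firing rate, the CV and the spike train spectrum at $\omega\ne0$ are
\begin{equation}\label{stats}
\tau r_0=\frac{\mathcal R(0)}{\mathcal D(0)},\qquad
\mathrm{CV}^2=1+2\Big(\frac{\mathcal R}{\mathcal D}\Big)'(0),\qquad
\hat C(\omega)=r_0\Big[1+2\Re\frac{\mathcal R(i\omega\tau)}{i\omega\tau\,\mathcal D(i\omega\tau)}\Big].
\end{equation}
\end{theorem}

\begin{proof}
Convergence and analyticity follow from Eq.~\eqref{dom}, Lemma~\ref{le:est}(b) and (F1). Let $\Re q\ge0$. By Lemma~\ref{le:bal} and (F2), $\mathcal D(q)\ne0$ and $\phi_q=(I+\tilde K_q)^{-1}1$ exists. By (F3), $\beta_q\phi_q=\mathcal R/\mathcal D$. Applying Eq.~\eqref{balance} to $\phi_q$ gives
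\begin{equation}\label{key}
1-q\Theta_q(x_0)=H_q1=\Theta_q(x_0)\,\beta_q\phi_q .
\end{equation}
Therefore $\mathcal R+q\mathcal D=\mathcal D/\Theta_q(x_0)\ne0$. Since $H_q1=\Phi(q)$, this proves Eq.~\eqref{Phi}.

The right-hand side of Eq.~\eqref{Phi} is analytic near $q=0$, so $T$ has moments of all orders. Expanding,
\[
\frac{\mathcal R}{\mathcal D}=\frac{q\Phi}{1-\Phi}=\frac1{\langle T\rangle}+\frac{\mathrm{CV}^2-1}{2}\,q+O(q^2),
\]
which gives the rate and the CV. The spike train is a renewal process, so its spectrum is $r_0[1+2\Re\hat\rho]$ with $\hat\rho=\Phi/(1-\Phi)$ evaluated at $q=i\omega\tau$~\cite{gerstner}.
\end{proof}

Equation~\eqref{balance} also gives the joint transform of the ISI and the overshoot, $H_q=\Theta_q(x_0)\beta_q(I+\tilde K_q)^{-1}$. In addition, it provides error bounds with no unknown constant. Suppose that a real $\phi\in\mathcal B$ satisfies $|(I+\tilde K_0)\phi-1|\le\varepsilon<1$ on $S_+$. Since $H_0$ is a probability measure, applying Eq.~\eqref{balance} to $\phi$ gives
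\begin{equation}\label{cert}
\frac{J\phi}{1+\varepsilon}\le\tau r_0\le\frac{J\phi}{1-\varepsilon}.
\end{equation}

\section*{Results}

We now determine when the solution becomes finite-dimensional, and write it out in the main cases. We call $\nu_e$ or $\nu_i$ \emph{matrix-exponential of order $n$} if it has a density $\alpha e^{|a|Q}\zeta$. Here $\alpha$ is a row vector, $\zeta$ is a column vector, and $Q$ is an $n\times n$ matrix whose eigenvalues have negative real parts. These densities are the finite sums of polynomials times decaying exponentials, and they include all phase-type laws. The zero measure has order $0$.

\subsection*{General EPSPs with matrix-exponential IPSPs}

The known solutions rely on the overshoot having a finite-dimensional law. It is in fact enough that the \emph{return} of the free process below threshold has this property.

Let $\nu_i$ be matrix-exponential of order $n$. The flux that a density $f$ sends into $S_-$ is then $\sum_kL_k[f]\,\eta_k$, where
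\[
L_k[f]=\int_0^\infty f(y)\,(\alpha e^{yQ})_k\,dy,\qquad \eta_k(dz)=(e^{|z|Q}\zeta)_k1_{\{z<0\}}\,dz,\qquad k=1,\dots,n .
\]
If $m<0$, the drift contributes one more index, $k=0$, with $L_0[f]=|m|f(0^+)$ and $\eta_0$ the unit mass at $0$. Every $|\eta_k|$ integrates $W$.

\begin{theorem}\label{th:finite}
Assume (A)--(C), and let $\nu_i$ be matrix-exponential. For numbers $\theta$ and $c_k$, put
\[
O(z)=\theta\,p(z)+g^\circ_q(x_0,z)-\sum_kc_k\int\eta_k(dx)\,g^\circ_q(x,z).
\]
For every $q$ with $\Re q\ge0$, the linear system
\begin{equation}\label{system}
q\theta+\sum_kc_k\,\eta_k(S_-)=1,\qquad c_k=L_k[O]\quad\text{for all }k,
\end{equation}
has exactly one solution. For this solution,
\begin{equation}\label{mirror}
\frac{1-\Phi(q)}{q}=\int_{-\infty}^0O(z)\,dz ,
\end{equation}
where the left-hand side means $1/(\tau r_0)$ at $q=0$.
\end{theorem}

\begin{proof}
The reflection $x\mapsto-x$ preserves (A) and (B) and exchanges the two directions of crossing. Hence Lemma~\ref{le:bal} and Eqs.~\eqref{star} and \eqref{key} hold for downcrossings from $x_0$. We mark the corresponding objects with an arrow. Thus
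\[
J^\downarrow=\sum_kL_k[p]\,\eta_k,\qquad K_q^{\circ\downarrow}(x,\cdot)=\sum_kL_k[g_q^\circ(x,\cdot)]\,\eta_k .
\]

\emph{Existence.} Let $\Sigma$ be the first downcrossing time and $\theta^*=\Theta^\downarrow_q(x_0)$. Put
\[
O^*=\theta^*p+g_q^\circ(x_0,\cdot)-\int H_q^\downarrow(dx)\,g_q^\circ(x,\cdot).
\]
Equation~\eqref{star} at $x_0$ states that $H^\downarrow_q=\sum_kL_k[O^*]\eta_k$. Also $H_q^\downarrow1=1-q\theta^*$. So $\theta=\theta^*$ and $c_k=L_k[O^*]$ solve Eq.~\eqref{system}, with $O=O^*$.

\emph{Identification.} For $\Re q>0$, $O^*$ is the density of $G_q(x_0,\cdot)-H^\downarrow_qG_q$. By the strong Markov property at $\Sigma$,
\[
\int_{-\infty}^0O^*\,dz=\Big\langle\int_0^\Sigma e^{-qt}1_{\{X_t<0\}}\,dt\Big\rangle .
\]
The path lies in $S_-$ on $[0,T)$ and in $S_+$ on $[T,\Sigma)$, so this is Eq.~\eqref{mirror}. It extends to $\Re q=0$ by dominated convergence, using Lemmas~\ref{le:est}(a) and~\ref{le:bal}.

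\emph{Uniqueness.} Let $(\theta,c)$ be the difference of two solutions, and $\chi=\sum_kc_k\eta_k$. Then
\[
\chi1=-q\theta,\qquad c_k=L_k\Big[\theta p-\int\chi(dx)\,g^\circ_q(x,\cdot)\Big].
\]
It follows that $\chi=\theta J^\downarrow-\chi K_q^{\circ\downarrow}$, and hence $\chi(I+\tilde K^\downarrow_q)=\theta\beta_q^\downarrow$. Applying this to $\phi_q^\downarrow$ and using Eq.~\eqref{key} gives $-q\theta=\theta(1/\theta^*-q)$, so $\theta=0$. Since $I+\tilde K_q^\downarrow$ is invertible, $\chi=0$. The displayed formula then shows that every $c_k$ vanishes.
\end{proof}

\subsection*{Explicit expressions for selected distributions}

\textbf{\textit{General EPSPs, exponential IPSPs:}}
Let $\lambda_i>0$, and let the IPSP sizes be exponential with mean $b$. We may take $\eta_1(dz)=b^{-1}e^{z/b}dz$ on $z<0$ and $L_1[f]=\lambda_i\int_0^\infty e^{-y/b}f(y)\,dy$. Define $w_0$ and $w_1$ by
\[
\int e^{sz}w_k(z)\,dz=Z(s)\int_0^s\frac{du}{uZ(u)}\big[e^{ux_0}-(1+bu)^{-k}\big],\qquad k=0,1,
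\]
and write $\bar f=\int_{-\infty}^0f$. Suppose first that $\mu_0<v_{th}$. At $q=0$ we have $c_0+c_1=1$, so Eq.~\eqref{green} gives $O=\theta p+c_0w_0+c_1w_1$. Cramer's rule yields
\begin{equation}\label{three}
\frac1{\tau r_0}=
\begin{vmatrix}\bar p&\bar w_0&\bar w_1\\ L_0[p]&L_0[w_0]-1&L_0[w_1]\\ L_1[p]&L_1[w_0]&L_1[w_1]-1\end{vmatrix}
\Bigg/
\begin{vmatrix}0&1&1\\ L_0[p]&L_0[w_0]-1&L_0[w_1]\\ L_1[p]&L_1[w_0]&L_1[w_1]-1\end{vmatrix}.
\end{equation}
For $\mu_0\ge v_{th}$ the index $0$ is absent, and
\begin{equation}\label{two}
\frac1{\tau r_0}=\bar w_1+\frac{1-L_1[w_1]}{L_1[p]}\,\bar p .
\end{equation}
The EPSP distribution enters these formulas only through $Z$. They apply, for example, to constant, uniform, truncated Gaussian and log-normal EPSPs.

As a check, take $m=0$, $\lambda_e=\lambda_i=1$, and exponential amplitudes of unit mean size on both sides. Then $Z=1/(1-s^2)$ and $p=e^{-|z|}/2$. For $z>0$ one finds $w_1=Be^{-z}/2$, where $B=\int_0^1[(1-u^2)e^{ux_0}-1+u]\,du/u$. Since $w_1$ has total integral zero, Eq.~\eqref{two} gives
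\[
\frac1{\tau r_0}=2-B=\int_0^1\frac{1+u-(1-u^2)e^{ux_0}}{u}\,du ,
\]
in agreement with~\cite{rs}.

\medskip\noindent
\textbf{\textit{Exponential EPSPs, general IPSPs, supra-threshold current:}}
This is the case in which the method of~\cite{olmi} breaks down. It belongs to the setting of the contour integrals of~\cite{jj}, and was solved without inhibition in~\cite{droste}. We record a real form of the answer for completeness.

Let $m>0$, $\lambda_e>0$, and let the EPSPs be exponential with mean $a_e$. Let $\kappa$ be the probability that the spike is triggered by a pulse, in which case the overshoot is exponential. The function $\tilde P(s)=\langle\int_0^Te^{sX_t}dt\rangle$ is analytic and bounded by $\langle T\rangle$ for $\Re s>0$. For $0<s<1/a_e$, Dynkin's formula gives
\[
1-e^{sx_0}+\frac{\kappa a_es}{1-a_es}=s\frac{Z'}{Z}\tilde P-s\tilde P' .
\]
By analytic continuation, this holds for all positive $s\neq1/a_e$. The right-hand side equals $-s|Z|(\tilde P/|Z|)'$. Here $|Z|=e^{ms}|1-a_es|^{-\lambda_e}Z_i(s)$, and $Z_i$ is the inhibitory factor in Eq.~\eqref{Z}, which satisfies $Z_i(s)\ge cs^{-\lambda_i}$ for $s\ge1$.

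The ratio $\tilde P/|Z|$ therefore equals $\langle T\rangle$ at $0$, and vanishes both at $1/a_e$ and at infinity. Integrating over the two intervals gives
\begin{equation}
\frac1{\tau r_0}=\int_0^{1/a_e}\frac{ds}{s|Z|}\Big[1-e^{sx_0}+\frac{\kappa a_es}{1-a_es}\Big],\qquad
\kappa=\int_{1/a_e}^\infty\frac{1-e^{sx_0}}{s|Z|}\,ds\bigg/\int_{1/a_e}^\infty\frac{a_e\,ds}{(a_es-1)|Z|}.
\end{equation}
The two integration limits considered in~\cite{olmi} are thus both needed, one for each unknown. For a sub-threshold current $\kappa=1$, and the first formula becomes theirs.

\medskip\noindent
\textbf{\textit{Log-normal EPSPs, general IPSPs:}}
Here the determinants are infinite in general, but finite ones approximate them rapidly. The hypothesis of the next statement holds for log-normal and truncated Gaussian densities.

\begin{proposition}
Assume (A)--(C). Suppose that $\nu_e$ has a density which extends analytically to a sector $|\arg a|<\vartheta<\pi/2$ and is bounded there by $C(1+|a|)^{-1-\delta}$. Fix $q$ with $\Re q\ge0$. Then, for large $n$, piecewise polynomial interpolation of $\tilde k_q$ gives a linear system of size $N=2n^2+1$ that determines $\mathcal R(q)/\mathcal D(q)$ with error $O(e^{-c\sqrt N})$.
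\end{proposition}

\begin{proof}
By Eq.~\eqref{flux} and Lemma~\ref{le:est}(b), $\tilde k_q(y,y')$ is analytic in $y'$ in the sector, and
\[
|\tilde k_q(y,y')|\le CW(y)\int_0^\infty\frac{|u+m|^{\gamma-1}\,du}{(1+|y'|+u)^{1+\delta}}\le CW(y)(1+|y'|)^{\gamma-1-\delta}.
\]
On each interval $[2^l,2^{l+1}]$ with $-n\le l<n$, interpolate in $y'$ at $n$ Chebyshev points. Set the kernel to zero for all other $y'>0$, and keep its value at $y'=0$. The new kernel has rank at most $N$.

The sector contains an ellipse of fixed shape around each of these intervals. The interpolation error is therefore at most $Ce^{-cn}$ times the bound above~\cite[Theorem 8.2]{trefethen}. Since $3\gamma\le\delta$, the function $W(y')(1+y')^{\gamma-1-\delta}$ is integrable, and its integral outside $[2^{-n},2^n]$ is $O(e^{-cn})$. Hence the operator changes by $O(e^{-cn})$ in the norm on $\mathcal B$. As $I+\tilde K_q$ is invertible, $\beta_q(I+\tilde K_q)^{-1}1=\mathcal R/\mathcal D$ changes by the same order.
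\end{proof}

\subsection*{Influence of the PSP distributions on the size of the determinants}

In the cases solved in~\cite{rs,olmi}, the operator $K_q$ has rank at most one. The next result identifies all the cases of bounded finite rank. It applies equally to $\tilde K_q$, which differs from $K_q$ by a term of rank one.

\begin{theorem}\label{th:rank}
Assume (A) and (B). The operators $K_q$ on $\mathcal B$, $q>0$, have ranks bounded by a common finite number if and only if $\nu_e$ or $\nu_i$ is matrix-exponential. If either has order $n$, the ranks are at most $n+1$.
\end{theorem}

\begin{proof}
Suppose $\nu_e$ has density $\alpha e^{aQ}\zeta$. Then for $y>0$, Eq.~\eqref{flux} is a combination of the $n$ entries of $e^{yQ}\zeta$. The point $0$ adds at most one dimension.

Suppose instead that $\nu_i$ has order $n$. A path from $y\in S_+$ must cross downwards before it crosses upwards, so $K_q(y,\cdot)=M_q^\downarrow(y,\cdot)K_q$. By the reflected Eq.~\eqref{star}, $M_q^\downarrow(y,\cdot)$ lies in the span of the $\eta_k$, which has dimension at most $n+1$.

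For the converse, consider the Hankel operators
\[
\Gamma_ef(u)=\int_{a>u}f(a-u)\,\nu_e(da),\qquad \Gamma_if(u)=\int_{|a|>u}f(|a|-u)\,\nu_i(da).
\]
They are bounded on $L^2(0,\infty)$ by Young's inequality. Take $f$ continuous with compact support in $(0,\infty)$, and put $\Psi(z)=1_{\{z<0\}}\Gamma_ef(-z)$. This function is bounded, and continuous away from $0$. Since $f(0)=0$, drift crossings do not contribute, and
\[
K_qf(y)=\int_0^\infty e^{-qt}\langle\Psi(X_t)\rangle_y\,dt .
\]
Fix $y>0$ with $y\ne m$ and $\nu(\{-y\})=0$. As $t\downarrow0$, the path without pulses stays positive, and two or more pulses have probability $O(t^2)$. Dominated convergence in the one-pulse term gives
\[
\langle\Psi(X_t)\rangle_y=t\int\Psi(y+a)\,\nu(da)+o(t)=t\,\Gamma_i\Gamma_ef(y)+o(t).
\]
Hence $q^2K_qf(y)\to\Gamma_i\Gamma_ef(y)$ as $q\to\infty$, for all but countably many $y$.

If every $K_q$ has rank at most $N$, all the minors $\det[K_qf_l(y_{l'})]$ of size $N+1$ vanish. So do their limits, and $\Gamma_i\Gamma_e$ has rank at most $N$ by density.

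We conclude with two known results. In the Laguerre basis, $\Gamma_e$ and $\Gamma_i$ are bounded Hankel matrices~\cite[\S1.8]{peller}. Axler, Chang and Sarason proved that a product of two such operators has finite rank only if one of the factors does~\cite{acs}. By Kronecker's theorem on the half-line~\cite[\S1.8]{peller}, the kernel of a bounded finite-rank Hankel operator is a finite sum of polynomials times decaying exponentials. Thus $\nu_e$ or $\nu_i$ is matrix-exponential.
\end{proof}

\section*{Conclusions}

We have obtained the firing time statistics of the LIF neuron for general excitatory and inhibitory amplitude distributions and any DC current, assuming a finite moment of some positive order. This covers both cases left open for this neuron in~\cite{olmi}, as well as Stein's model with constant amplitudes of both signs.

Excitation and inhibition play more symmetric roles than the overshoot argument suggests. A matrix-exponential law on either side makes the problem finite-dimensional. In particular, Eqs.~\eqref{three} and \eqref{two} give the firing rate by quadratures for a measured EPSP distribution with exponential inhibition.

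When neither law is matrix-exponential, our solution is a convergent series and not a finite combination of quadratures. Theorem~\ref{th:rank} shows that its kernel then has no bounded finite rank, but does not exclude closed forms of another kind. We have not optimized the constant in (F1), and Eq.~\eqref{cert} is the better tool for certifying a numerical value. Nonlinear neurons, reversal potentials, synaptic filtering and additional Gaussian noise are not treated here.

\section*{Supplementary Information}

\section*{Estimates for the Free Process}

We prove Lemma~\ref{le:est}. Parts (a)--(c) do not involve the threshold, so for them we shift the potential to have $m=0$.

\medskip\noindent
\textbf{\textit{Convergence to the stationary law:}}
We use Harris' theorem in the following form~\cite{hm}. Let a Markov kernel $P$ satisfy $PV\le\varrho V+C_0$, with $V\ge0$ and $\varrho<1$. Suppose that, for some $R>2C_0/(1-\varrho)$, all the measures $P(x,\cdot)$ with $V(x)\le R$ dominate a common non-zero measure. Then $P$ has a unique invariant law, and $P^n(x,\cdot)$ lies within $C(1+V(x))e^{-cn}$ of it in total variation.

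Take $V=|x|^\gamma$. By subadditivity in Eq.~\eqref{free},
\[
P_tV\le e^{-\gamma t}V+C_0,\qquad C_0=\gamma^{-1}\int|a|^\gamma\nu(da).
\]
After a reflection if necessary, there is $r>0$ with $\nu([r,2r])>0$. Put $R=5C_0$. Choose $t$ so large that $e^{-\gamma t}\le1/2$, $e^{-t}\le1/8$, and $|x|e^{-t}\le r/8$ whenever $V(x)\le R$.

Consider the paths with exactly one pulse in $[0,t]$, of amplitude $a\in[r,2r]$, at time $t-u$. They have weight $e^{-\lambda t}\nu(da)\,du$ and end at $xe^{-t}+ae^{-u}$. The image of $du$ under $u\mapsto ae^{-u}$ has density at least $1/r$ on $(r/4,r)$. Hence, for $V(x)\le R$,
\[
P_t(x,dz)\ge r^{-1}e^{-\lambda t}\,\nu([r,2r])\,1_{\{3r/8<z<7r/8\}}\,dz .
\]
Harris' theorem applies to $P_t$, whose invariant law is $\pi$. The distance to $\pi$ does not increase with time, so (a) follows for some $\epsilon\in(0,\gamma)$. In particular, $G_q^\circ(x,\cdot)$ is analytic in $q$ for $\Re q>-\epsilon$, with total variation at most $CW(x)$.

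\medskip\noindent
\textbf{\textit{Motion between pulses:}}
Let $\Re q>-\gamma$, so that $\lambda+\Re q\ge2\gamma$, and put $h(w)=|w|^{-\gamma}$. The Green kernel up to the first pulse is $F_q\varphi(w)=\int_0^\infty e^{-(\lambda+q)t}\varphi(we^{-t})\,dt$. For $w\neq0$ it has the density
\begin{equation}\label{f}
f_q(w,z)=\frac1{|z|}\Big(\frac zw\Big)^{\lambda+q}1_{\{0<z/w<1\}},\qquad |f_q(w,z)|\le h(w)|z|^{\gamma-1}.
\end{equation}
This density is analytic in $q$ and continuous in $z$ from the side facing away from $0$. Moreover, $|z|f_q(w,z)$ is the discounted probability of drifting from $w$ through $z$ before the next pulse.

For all non-zero $w$ and $a$,
\begin{equation}\label{sing}
\int_0^\infty e^{-2\gamma t}\,|we^{-t}+a|^{-\gamma}dt\le C_1\min\big(|w|^{-\gamma},|a|^{-\gamma}\big).
\end{equation}
To see this, factor $|a|^{-\gamma}$ or $|w|^{-\gamma}$ out of the integral. What remains is at most $\int_0^\infty e^{-\gamma t}|1+\xi e^{\mp t}|^{-\gamma}dt$ for a real number $\xi$. The second factor of the integrand exceeds $2^\gamma$ only on an interval, over which its integral is at most $\int_{1/2}^{3/2}|1-u|^{-\gamma}du/u$. The bound is therefore uniform in $\xi$.

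\medskip\noindent
\textbf{\textit{Bounds on the densities:}}
Split the pulse operator $\Lambda\varphi(z)=\int\varphi(z+a)\,\nu(da)$ as $\Lambda'+\Lambda''$, where $\Lambda'$ contains the small pulses $|a|<a_*$ and $\Lambda''$ the large ones. Choose $a_*>0$ so that $\nu(|a|<a_*)\le\min(\gamma,1/(2C_1))$. Equation~\eqref{sing} gives
\[
|F_q|\Lambda'h\le h/2,\qquad |F_q|\Lambda'1\le1/2,\qquad |F_q|\Lambda''h\le C_1\lambda a_*^{-\gamma}.
\]
With operators acting on the first variable, define
\[
e_q=\sum_{n\ge0}(F_q\Lambda')^nf_q,\qquad d_q=\sum_{n\ge0}(F_q\Lambda')^nF_q\Lambda''e_q .
\]
Summing the geometric series and using Eq.~\eqref{f}, we obtain
\begin{equation}\label{ed}
|e_q(w,z)|\le2h(w)|z|^{\gamma-1},\qquad |d_q(w,z)|\le C|z|^{\gamma-1}.
\end{equation}
By dominated convergence, both functions inherit the analyticity and the one-sided continuity of $f_q$.

For $\Re q>0$, the kernel $(F_q\Lambda)^n$ is the discounted law of the potential just after the $n$-th pulse. Hence $g_q=\sum_{n\ge0}(F_q\Lambda)^nf_q$ is a density of $G_q$, and $|z|g_q(x,z)$ is the mean discounted number of drift passages through $z$. We sort the paths according to whether they contain zero, one or at least two large pulses, and in the last case we cut them at the second-to-last large pulse. This gives
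\[
g_q=e_q+d_q+G_q\Lambda''d_q=\frac pq+g_q^\circ,
\]
where
\[
p=\pi\Lambda''d_0,\qquad g_q^\circ=e_q+d_q+G^\circ_q\Lambda''d_q+\pi\Lambda''\,\frac{d_q-d_0}{q}.
\]
By Eq.~\eqref{ed} and the Schwarz lemma in the disc $|q|<\gamma$, the quotient $(d_q-d_0)/q$ is analytic and bounded by $C|z|^{\gamma-1}$. Together with (a), this shows that $p$ and $g^\circ_q$ have the bounds and the regularity stated in (b), for $\Re q>-\epsilon$.

It remains to identify these two functions. As $q\downarrow0$, we have $qG_q(x,\cdot)\to\pi$ in total variation, and $qg_q(x,\cdot)\to p$ locally in $L^1$. So $p$ is a density of $\pi$. Then $g_q^\circ$ is a density of $G_q^\circ$ for $\Re q>0$. Integrating against compactly supported bounded functions and continuing analytically extends this to $\Re q>-\epsilon$. This proves (b) and (c).

\medskip\noindent
\textbf{\textit{Integrability of the flux:}}
We return to the original coordinates. By Fubini's theorem,
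\[
\int_0^\infty WU\,dy=\int\nu_e(da)\int_0^a|a+m-y|^{\gamma-1}\big(|y-m|^\gamma+|y-m|^{-\gamma}\big)\,dy .
\]
Since $\int_0^a|a+m-y|^{\gamma-1}dy\le2a^\gamma/\gamma$, the term $|y-m|^\gamma$ contributes at most $C(1+a^{2\gamma})$ to the inner integral.

Now consider the term $|y-m|^{-\gamma}$. If $m<0$ it is bounded, and contributes at most $Ca^\gamma$. If $m\ge0$, the range $y>m$ contributes at most the Beta integral $B(\gamma,1-\gamma)$. If $m>0$, the range $y<m$ contributes at most $m^{\gamma-1}\int_0^m(m-y)^{-\gamma}dy=1/(1-\gamma)$.

The inner integral is thus at most $C(1+a^{2\gamma})$. This is $\nu_e$-integrable by (A), because $2\gamma\le\delta$, and (d) follows. \qed

\end{document}
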